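# From the Margin to the Dimension: Sample Complexity of the Kernel Bounded Constraint Machine

Claude

*Autonomous unpublished manuscript*

The Bounded Constraint Machine (BCM) of Park and Liu is a Support Vector Machine (SVM) whose decision function must lie in $[-1,1]$ at the training points. We study how many observations its kernel version needs. Let the inputs lie in $[0,1]^d$, $d\ge3$, and let the classes be separated with unit margin by a function of kernel norm at most $B$. The SVM learns all such problems once $n\gg B^2$. For every continuous kernel that separates points, we construct problems on which the BCM with bounded cost parameter $C$ has error near $1/2$ when $n$ is of order $B^{d-1}$. We also find the exact limit. For nondecreasing $L$ with $L(B^2)=O(L(B))$, some such kernel lets the BCM with fixed $C$ learn from $n\gg B^{d-1}L(B)$ observations if and only if $\sum_j1/L(2^j)<\infty$. For Matérn kernels, a lower bound with the same exponent survives tuning. It holds for the BCM and for the Balancing SVM with slope $v\ge v_0>0$, even if an oracle chooses $C$, $v$ and the bandwidth.

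**Keywords and phrases:** Classification, Kernel, Lower bound, Margin, Sample complexity, Support vector machine.

## 1. INTRODUCTION

A main attraction of the Support Vector Machine (SVM) is that its error is controlled by the margin. If a function of kernel norm at most $B$ separates the classes with unit margin, then $n\gg B^2$ observations suffice in any dimension [2, 20].

Park and Liu [16] proposed the Bounded Constraint Machine (BCM), which maximizes the average margin while keeping all fitted values in $[-1,1]$. They joined it to the SVM through the Balancing SVM (BSVM), which charges margins above one at a rate $v$. The BSVM loss was later studied as the pinball loss [9]. Park and Liu proved Fisher consistency of both machines and asymptotic normality of the linear BSVM, and they noted that the methods extend to kernels. They also gave an example in which a large $v$ is harmful. Fisher consistency says nothing about sample size, so it is natural to ask whether a well chosen kernel gives the BCM the guarantee of the SVM.

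We show that, on $[0,1]^d$ with $d\ge3$ and with a bounded cost parameter $C$, no continuous kernel that separates points does so. The BCM needs more than $B^{d-1}$ observations. With fewer, it can assign almost every point to one class although the classes are nearly balanced and free of noise. We then construct kernels that attain this bound, and obtain an exact summability test for the factor multiplying $B^{d-1}$. For Matérn kernels we prove a lower bound that has no restriction on $C$ or the bandwidth and that also covers the BSVM with $v$ bounded away from zero.

Several lines of work are close to ours. Long and Servedio [13] gave a separable problem on which the linear loss of the BCM, without the bounded constraints, yields a linear rule with error $1/2$. As $C\to\infty$, the BCM tends to the minimum norm interpolant of the labels when one exists. Conditions under which this interpolant equals the SVM are given in [8, 11]. Interpolation in Sobolev spaces is known to be inconsistent when the responses are noisy [6, 10, 17]. Our labels have no noise, and our bounds apply to regularized solutions. Bourdaud and Meyer [4] showed that $h\mapsto|h|$ acts on the Sobolev space $H^s$ for $0\le s<3/2$ and not for larger $s$. Since $H^s$ has a reproducing kernel only for $s>d/2$, their theorem suggests that the difficulty begins at $d=3$. The exponent $d-1$ is related to lower bounds for halfspace discrepancy [1] and for linear approximation of ridge functions [19]. We know of no earlier sample complexity lower bound for the kernel BCM or BSVM under a margin condition.

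Section 2 defines the machines and the learning problem. Section 3 gives the lower bound for general kernels, and Section 4 shows that it is sharp. Section 5 studies the effect of tuning, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. THE KERNEL SVM, BSVM AND BCM

### 2.1 The three machines

Let $\mathcal X=[0,1]^d$ with $d\ge3$. Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$ with reproducing kernel Hilbert space $H$. We call $k$ *admissible* if the functions in $H$ separate the points of $\mathcal X$. The linear, Gaussian and Matérn kernels are admissible, as is every universal kernel.

Decision functions have the form $f=b+h$ with $b\in\mathbb R$ and $h\in H$. Given an i.i.d. sample $(x_i,y_i)_{i\le n}$ and a cost $C>0$, the BSVM solves

$$
\min_{b,h}\ \tfrac12\|h\|^2+C\sum_{i=1}^ng_v(y_if(x_i)),\qquad g_v(u)=(1-u)_++v(u-1)_+ . \tag{1}
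$$

The case $v=0$ is the SVM, and $v=\infty$ imposes the constraints $y_if(x_i)\le1$. The BCM solves

$$
\min_{b,h}\ \tfrac12\|h\|^2+C\sum_{i=1}^n(1-y_if(x_i))\quad\text{subject to }|f(x_i)|\le1,\ i=1,\dots,n. \tag{2}
$$

We have added the constant $Cn$ to the objective of [16]. We write $\hat f=\hat b+\hat h$ for any solution, and $\operatorname{Err}(f)=P(Yf(X)\le0)$.

### 2.2 Learning under a margin condition

Let $\mathcal P_k(B)$ be the set of distributions for which some $f=b+h$ with $\|h\|\le B$ satisfies $Yf(X)\ge1$ almost surely. We say that a machine with a fixed kernel and a fixed $C$ *learns from $N(B)$ observations* if $\operatorname{Err}(\hat f)\to0$ in probability along every sequence $(n,B,P)$ with

$$
B\ge2,\qquad P\in\mathcal P_k(B),\qquad n/N(B)\to\infty .
$$

The symbol $\lesssim$ hides constants that depend only on fixed quantities such as $d$ and the kernel. The following bound is standard [2].

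**Proposition 1.** *If the minimum in (1) or (2) is almost surely at most a constant $V$, then*

$$
E\operatorname{Err}(\hat f)\lesssim\frac V{Cn}+\frac{1+\sqrt V}{\sqrt n}.
$$

For the SVM and $P\in\mathcal P_k(B)$ we may take $V=B^2/2$. Hence the SVM learns from $B^2$ observations, for every kernel and every $C$.

## 3. A LOWER BOUND FOR EVERY KERNEL

### 3.1 Failure of the BCM

**Theorem 1.** *Let $k$ be admissible and let $\epsilon>0$. There are a constant $c\ge1$, distributions $P_j\in\mathcal P_k(c2^j)$ for all large $j$, and numbers $e_j\ge0$ with $\sum_je_j<\infty$, with the following property. Suppose that $n\to\infty$ and $j\to\infty$ along a sequence such that*

$$
n\,e_j\,2^{-j(d-1)}\to0. \tag{3}
$$

*Then, for every fixed $A$, with probability tending to one under $P_j$, every BCM solution with $C\le A$ satisfies*

$$
\operatorname{Err}(\hat f)\ge\tfrac12-\epsilon .
$$

*The same conclusion holds for every BCM solution, with any $C>0$, such that $\|\hat h\|^2\le An$.*

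Since $e_j\to0$, condition (3) holds when $n$ is of order $B^{d-1}$ with $B=c2^j$. It still holds when $n/B^{d-1}$ grows slowly enough. On such a sequence the error of the SVM with any fixed $C$ tends to zero, even for $d=3$.

The conclusion holds simultaneously for all $C\le A$, so $C$ may be chosen from the data within this range. The usual consistency theorems for general kernels require $C\to0$ [20], and so fall within it. A larger $C$ can help only by making $\|\hat h\|^2/n$ large, in which case the margin bound behind Proposition 1 is vacuous.

### 3.2 Interpretation

If $\mathbb R+H$ contains the linear functions, then $P_j$ lives on a slab of width of order $2^{-j}$, and a hyperplane separates the classes. The SVM separates them with a steep linear function. That function takes large values on a small part of the majority class, so the BCM cannot use it.

We place the majority class so that a weighted version of it matches the first $d$ moments of the minority class across the slab. For a typical position of the slab, the kernel can barely detect the remaining difference. The weights then certify that the constant $f\equiv1$ is nearly optimal for (2). Constant solutions of linear machines are a known degeneracy [18], which Condition A3 of [16] excludes. Theorem 1 shows that an approximate form of it occurs for every admissible kernel.

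## 4. A KERNEL THAT ATTAINS THE BOUND

For $j\ge1$, let $G_j=2^{-j}\mathbb Z^d\cap\mathcal X$. For $z\in G_j$, define the hat function

$$
\varphi_{j,z}(x)=\prod_{r=1}^d(1-2^j|x_r-z_r|)_+ .
$$

Let $(a_j)_{j\ge1}$ be positive, nonincreasing and summable, with $a_{2j}\gtrsim a_j$. We use the multiscale kernel

$$
k_a(x,x')=\sum_{j\ge1}a_j\sum_{z\in G_j}\varphi_{j,z}(x)\varphi_{j,z}(x'). \tag{4}
$$

Constructions of this type go back to [5, 15]. The kernel $k_a$ is continuous and universal, and its space contains the linear functions.

Fix a smooth nondecreasing function $\chi$ with $\chi(t)=\pm1$ for $\pm t\ge1$. The next result bounds the cost of flattening an arbitrary decision function.

**Proposition 2.** *For the kernel $k_a$, every $f=b+h$ and every integer $M\ge1$, there is $\tilde f=\tilde b+\tilde h$ such that*

$$
\|\tilde f-\chi\circ f\|_\infty\lesssim2^{-M}\|h\|,\qquad \|\tilde h\|^2\lesssim\frac{2^{M(d-3)}}{a_M}\,\|h\|^2 .
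$$

Together with Theorem 1, this determines the best possible sample size.

**Theorem 2.** *Let $L:[2,\infty)\to(0,\infty)$ be nondecreasing with $L(B^2)\lesssim L(B)$. The following are equivalent.*

1. *For some admissible kernel and some $C>0$, the BCM learns from $B^{d-1}L(B)$ observations.*
2. $\sum_{j\ge1}1/L(2^j)<\infty$.

*Under the second condition, the kernel $k_a$ with $a_j=1/L(2^j)$ achieves this sample size for every $C>0$. It does so both for the BCM and for the BSVM with any $v\in[0,\infty]$.*

For example, $B^{d-1}(\log B)^{1+\epsilon}$ is attainable for each $\epsilon>0$. No admissible kernel attains $B^{d-1}\log B$.

## 5. EFFECT OF TUNING $v$, $C$ AND THE BANDWIDTH

We now allow arbitrary tuning within a standard family. The Matérn kernel with smoothness $\nu>0$ and bandwidth $\sigma>0$ has the norm

$$
\|h\|_\sigma^2=\int_{\mathbb R^d}(\sigma^{-2}+|\xi|^2)^s\,|\mathcal Fh(\xi)|^2\,d\xi,\qquad s=\nu+d/2, \tag{5}
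$$

where $\mathcal F$ is the Fourier transform [21]. We omit a constant factor that can be absorbed into $C$. The case $\nu=1/2$ is the Laplace kernel.

**Theorem 3.** *There is $c>0$, depending only on $d$ and $\nu$, with the following property. Let $0<v_0\le1$, $0<\gamma\le c$ and $n\ge1/(cv_0)$. Then there is a distribution on $\mathcal X\times\{\pm1\}$ with $Y(X_d-\frac12)\ge\gamma$ almost surely such that, with probability at least $3/4$,*

$$
\operatorname{Err}(\hat f)\ge c\,\min\Big\{v_0,\ \frac{\gamma^{-(d-1)}}n\Big\}.
$$

*The bound holds simultaneously for all $C>0$ and $\sigma>0$, for the BCM and for the BSVM with every $v\in[v_0,\infty]$.*

For $\sigma=1$, this distribution lies in $\mathcal P_k(B)$ with $B\lesssim1/\gamma$. Suppose that $d\ge4$, that $v_0$ is fixed and that $\gamma^{-2}\ll n\lesssim\gamma^{-(d-1)}$. Then the untuned SVM has vanishing error, while the optimally tuned BSVM with $v\ge v_0$ has error bounded away from zero. In this worst-case sense, a fixed positive $v$ already carries the cost of the BCM.

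## 6. DISCUSSION

The BCM and the SVM have the same population target, but their sample sizes under a margin condition behave differently. The SVM needs at most order $B^2$ observations in every dimension. With fixed $C$ and $d\ge3$, the best sample size for the BCM is given by the test in Theorem 2.

The two lower bounds have different scopes. Theorem 1 covers every admissible kernel, but only the BCM and only solutions of norm $O(\sqrt n)$. Theorem 3 covers all costs and bandwidths and all $v\ge v_0$, but only Matérn kernels. We have not proved a bound that covers all kernels and unbounded $C$ together. In particular, the Gaussian kernel with unbounded $C$ remains open.

## APPENDIX

Put $\Phi(x)=(1,k(x,\cdot))\in\mathbb R\oplus H$ and $\kappa=\max_x\|\Phi(x)\|$. We identify $f=b+h$ with $(b,h)$, so that $f(x)=\langle f,\Phi(x)\rangle$ and $\|f\|^2=b^2+\|h\|^2$. The empirical mean is denoted by $E_n$. We use the standard symmetrization and contraction inequalities [12].

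### Proof of Proposition 1

Both losses dominate the hinge loss. Hence $\|\hat h\|\le R:=\sqrt{2V}$ and $E_n(1-Y\hat f(X))_+\le V/(Cn)$.

Let $\varrho(u)=\min\{1,(1-u)_+\}$. Projecting $\hat b$ onto $[-1-\kappa R,\,1+\kappa R]$ does not change $\varrho(y\hat f(x))$. We may therefore work in a ball $\|f\|\lesssim1+R$, whose Rademacher complexity is $\lesssim(1+R)/\sqrt n$. Since $\varrho$ is Lipschitz and $\operatorname{Err}(f)\le E\varrho(Yf(X))$, the claim follows. $\square$

### Proof of Theorem 1

We need three lemmas. The first supplies coordinates for an arbitrary kernel. It is a form of Nöbeling's projection theorem [14], and we include a proof.

**Lemma 1.** *There is a map $F=(F_1,\dots,F_d)$, with each $F_r\in\mathbb R+H$, such that $F(\mathcal X)$ contains the closed unit ball of $\mathbb R^d$.*

*Proof.* By the Stone–Weierstrass theorem, there are $G=(h_1,\dots,h_N)\in H^N$ with $N\ge d$ and a polynomial map $T$ such that $|T(G(x))-x|_\infty<1/8$ on $\mathcal X$. It suffices to show that some projection of $G(\mathcal X)$ onto $d$ coordinates has an interior point, since we can then translate and rescale.

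Suppose not, and fix $\delta>0$. These projections are compact and nowhere dense. By Baire's theorem, there is $t\in\mathbb R^N$ such that no $y\in G(\mathcal X)$ has $d$ coordinates with $y_i\in t_i+\delta\mathbb Z$. By compactness, there is $\delta'\in(0,\delta/2)$ such that every $y\in G(\mathcal X)$ has at most $d-1$ coordinates at distance less than $\delta'$ from these grids.

Choose continuous functions $r_i$ with $|r_i(u)-u|\le\delta$ that are constant on each component of $\{u:\operatorname{dist}(u,t_i+\delta\mathbb Z)\ge\delta'\}$. Let $r$ apply them coordinatewise. Then $r(G(\mathcal X))$ lies in finitely many affine subspaces of dimension $d-1$. Hence $T\circ r\circ G(\mathcal X)$ has measure zero.

For small $\delta$, however, $T\circ r\circ G$ is within $1/4$ of the identity in each coordinate. By Brouwer's theorem its image contains $[1/4,3/4]^d$, a contradiction. $\square$

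**Lemma 2.** *Let $0<\eta\le1$. For all large $j$ there is a distribution $P_j$ of $(X,Y,W)$ with the following properties.*

- (a) *The law of $(X,Y)$ lies in $\mathcal P_k(c2^j)$, where $c\ge1$ does not depend on $j$.*
- (b) *$P_j(Y=-1)\to1/(2+2\eta)$.*
- (c) *$W=-1$ when $Y=-1$, and $|W|\le1/(1+\eta)$ when $Y=1$.*
- (d) *The numbers $e_j=2^{j(d-1)}\|E\,W\Phi(X)\|^2$ are summable.*

*Proof.* For $T>2$, define

$$
\rho=1_{[-2,-1]}+(1+\eta)1_{[1,2]}+\frac\eta T1_{[T,2T]},
$$

$$
\psi(s)=-1_{[-2,-1]}(s)+1_{[1,2]}(s)+\frac{q(s/T)}T1_{[T,2T]}(s).
$$

Here $q$ is the polynomial of degree less than $d$ determined by

$$
\int_1^2u^rq(u)\,du=-T^{-r}\int s^r\big(1_{[1,2]}-1_{[-2,-1]}\big)(s)\,ds,\qquad0\le r<d .
$$

Thus $\int s^r\psi(s)\,ds=0$ for $0\le r<d$. The right side above is zero for $r=0$ and $O(1/T)$ otherwise. We fix $T$ so large that $|q|\le\eta/2$ on $[1,2]$. Then $\psi=-\rho$ on the negative axis and $|\psi|\le\rho/(1+\eta)$ on the positive axis.

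Take $F$ from Lemma 1. Let $\iota$ be a Borel right inverse of $F$ on the unit ball, for example the lexicographically least preimage. Put $\Gamma(z)=\Phi(\iota(z))1_{\{|z|\le1\}}$. For a unit vector $\theta$, $t\in\mathbb R$ and $\gamma>0$, let

$$
m(\theta,t,\gamma)=\int\gamma^{-1}\psi\Big(\frac{\theta\cdot z-t}\gamma\Big)\Gamma(z)\,dz .
$$

We use the computation behind the Plancherel identity for ridgelets [7]. The Fourier transform of $m$ in $t$ is $\mathcal F\psi(-\gamma\xi)\,\mathcal F\Gamma(\xi\theta)$. Moreover,

$$
\int_0^\infty|\mathcal F\psi(\gamma\xi)|^2\gamma^{-d}\,d\gamma=c_\psi|\xi|^{d-1}.
$$

The constant $c_\psi$ is finite because $\mathcal F\psi$ is bounded and is $O(|\xi|^d)$ at zero. Plancherel's theorem and polar coordinates give

$$
\iiint\|m(\theta,t,\gamma)\|^2\,d\theta\,dt\,\gamma^{-d}d\gamma\lesssim\int\|\Gamma(z)\|^2dz<\infty .
$$

The region where $|t|\le1/2$ and $2^{-j}\le\gamma<2^{1-j}$ has measure of order $2^{j(d-1)}$ in this integral. Choose $(\theta_j,t_j,\gamma_j)$ in this region at which $\|m\|^2$ is at most its average there. Then

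$$
\sum_j2^{j(d-1)}\|m(\theta_j,t_j,\gamma_j)\|^2<\infty. \tag{6}
$$

Let $Z$ have density $D_j^{-1}\gamma_j^{-1}\rho((\theta_j\cdot z-t_j)/\gamma_j)$ on the unit ball, where $D_j$ is the normalizing constant. Set

$$
X=\iota(Z),\qquad U=\frac{\theta_j\cdot F(X)-t_j}{\gamma_j},\qquad Y=\operatorname{sign}U,\qquad W=\frac{\psi(U)}{\rho(U)} .
$$

Then $U$ is a decision function of $X$ whose $H$-part has norm $\lesssim2^j$, and $YU\ge1$. This gives (a). Property (c) follows from the bounds on $\psi$.

The density of $U$ is $D_j^{-1}\rho(s)\,\omega(t_j+\gamma_js)$, where $\omega(u)$ is the volume of the slice of the ball at height $u$. The function $\omega$ is continuous and positive on $[-3/4,3/4]$. This gives (b), and shows that $D_j\gtrsim1$ for large $j$. Finally, $E\,W\Phi(X)=m(\theta_j,t_j,\gamma_j)/D_j$, so (d) follows from (6). $\square$

The third lemma uses the standard complexity bound for kernel ellipsoids [3].

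**Lemma 3.** *Fix $K>0$, and let $\mathcal E=\{u:\|u\|^2\le Kn,\ Eu(X)^2\le K\sqrt n\}$. Uniformly over the distributions of $(X,W)$ with $|W|\le1$,*

$$
E\sup_{u\in\mathcal E}\Big\{\big|(E_n-E)\,Wu(X)\big|+\big|(E_n-E)\,|u(X)|\big|\Big\}\to0\qquad\text{as }n\to\infty .
$$

*Proof.* By symmetrization and contraction, it suffices to bound

$$
R_n=E\sup_{u\in\mathcal E}\Big|\frac1n\sum_i\varepsilon_iu(X_i)\Big|,
$$

where the $\varepsilon_i$ are independent random signs. Let $\Sigma=E\,\Phi(X)\otimes\Phi(X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\tau=n^{-1/2}$. On $\mathcal E$ we have $\langle u,(\Sigma+\tau I)u\rangle\le2K\sqrt n$. By the Cauchy–Schwarz inequality, for every integer $r\ge1$,

$$
R_n^2\le\frac{2K\sqrt n}n\sum_i\frac{\lambda_i}{\lambda_i+\tau}\le2K\Big(r\tau+\sum_{i>r}\lambda_i\Big).
$$

For every $r$-dimensional subspace $S$, the last sum is at most $\max_x\operatorname{dist}(\Phi(x),S)^2$. Since $\Phi(\mathcal X)$ is compact, this can be made arbitrarily small by a choice of $r$ and $S$ that does not depend on the distribution. $\square$

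We now prove the theorem. Choose $\eta$ with $1/(2+2\eta)>1/2-\epsilon$, and take $P_j$ and $e_j$ from Lemma 2. Let $n_-$ be the number of negative labels.

The constant $f\equiv1$ is feasible in (2) and has objective $2Cn_-$. Hence every solution has $\|\hat h\|^2\le4Cn$, and it suffices to treat solutions with $\|\hat h\|^2\le An$. All estimates below are uniform over these solutions.

Put $u=1-\hat f$. At the training points, $0\le u\le2$. This gives $|\hat b|\le1+\kappa\|\hat h\|$, and so $\|u\|^2\lesssim n$. The empirical version $\Sigma_n$ of $\Sigma$ satisfies $E\|\Sigma_n-\Sigma\|_{HS}^2\le\kappa^4/n$. Therefore

$$
Eu(X)^2\le E_nu(X)^2+\|\Sigma_n-\Sigma\|\,\|u\|^2=O_P(\sqrt n).
$$

Thus $u\in\mathcal E$ with probability arbitrarily close to one when $K$ is large. By Lemma 3, Lemma 2(d) and (3),

$$
|E_nWu(X)|\le\|u\|\,\|E\,W\Phi(X)\|+o_P(1)=o_P(1). \tag{7}
$$

Let $S_\pm=n^{-1}\sum_{y_i=\pm1}u(x_i)\ge0$. The total loss of $\hat f$ equals $2n_-+n(S_+-S_-)$. Comparison with $f\equiv1$ gives $S_+\le S_-$. By Lemma 2(c),

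$$
E_nWu(X)\le\frac{S_+}{1+\eta}-S_-\le-\frac\eta{1+\eta}S_-\le-\frac\eta4E_n|u(X)| .
$$

With (7), this gives $E_n|u(X)|=o_P(1)$. Lemma 3 then gives $E|u(X)|=o_P(1)$. Consequently $P_j(\hat f(X)\le0)\le E|u(X)|=o_P(1)$, and

$$
\operatorname{Err}(\hat f)\ge P_j(Y=-1)-o_P(1).
$$

Lemma 2(b) completes the proof. $\square$

### Proof of Proposition 2

Let $\mathcal V_j$ be the span of the functions $\varphi_{j,z}$, $z\in G_j$. Its elements are multilinear on each closed dyadic cube of side $2^{-j}$, which we call a $j$-cell. We have $\mathcal V_j\subset\mathcal V_{j+1}$. Let $I_j$ denote interpolation from $G_j$ into $\mathcal V_j$, and put $|u|_j^2=\sum_{z\in G_j}u(z)^2$. From (4),

$$
\|h\|^2=\min\Big\{\sum_j|h_j|_j^2/a_j:\ h=\sum_jh_j,\ h_j\in\mathcal V_j\Big\}. \tag{8}
$$

Fix a minimizing decomposition. Then $\sum_j\|h_j\|_\infty\le\sum_j|h_j|_j\lesssim\|h\|$. The assumptions on $(a_j)$ also give

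$$
a_{i+m}\gtrsim a_{\max(i,m)}\gtrsim a_ia_m,\qquad ma_m\lesssim1. \tag{9}
$$

**Step 1: decomposition.** Put $u_0=b$ and $u_j=b+h_1+\dots+h_j$. Since $I_j\chi(u_j)\to\chi(f)$ uniformly, telescoping gives

$$
\chi(f)=\chi(b)+\sum_{j\ge1}I_j\big[\chi(u_j)-\chi(u_{j-1})\big]+\sum_{j\ge1}r_j,\qquad r_j=(I_{j+1}-I_j)\chi(u_j). \tag{10}
$$

Because $\chi$ is Lipschitz, (8) shows that the first series has norm $\lesssim\|h\|$.

For a $j$-cell $Q$, let $s_Q$ be the length of the interval $u_j(Q)$. If $z\in G_{j+1}\cap Q$, then $u_j(z)$ is a convex combination of the values of $u_j$ at the vertices of $Q$. The value $I_j\chi(u_j)(z)$ is the same combination of the values of $\chi(u_j)$. Hence

$$
|r_j(z)|\lesssim\min(1,s_Q^2),\qquad r_j(z)=0\ \text{ unless }u_j(Q)\text{ meets }[-1,1]. \tag{11}
$$

Let $\tau_j=\sum_{i\le j-M}2^{i-j}|h_i|_i$, and call $Q$ *large* if $s_Q>8d\,\tau_j$. Let $r_j'\in\mathcal V_{j+1}$ agree with $r_j$ at the nodes that lie in large cells and vanish at the other nodes. Define $\tilde f$ by replacing each $r_j$ in (10) with $r_j'$. By (11),

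$$
\sum_j\|r_j-r_j'\|_\infty\lesssim\sum_j\tau_j\lesssim2^{-M}\|h\| .
$$

By (8), it remains to prove that

$$
\sum_j|r_j'|_{j+1}^2/a_{j+1}\lesssim2^{M(d-3)}\|h\|^2/a_M. \tag{12}
$$

Let $\mathcal Q_j(t)$ be the set of large $j$-cells for which $t$ lies in the interior of $u_j(Q)$. If $u_j(Q)$ meets $[-1,1]$, then its intersection with $[-2,2]$ has length at least $\min(1,s_Q)$. So (11) gives

$$
|r_j'|_{j+1}^2\lesssim\int_{-2}^2\sum_{Q\in\mathcal Q_j(t)}\min(1,s_Q^3)\,dt. \tag{13}
$$

**Step 2: cells crossing a level.** The next lemma uses the fact that a slope must change sign between two upcrossings of a level. This idea comes from the study of $h\mapsto|h|$ in Sobolev spaces [4].

**Lemma 4.** *Let $\Psi$ be convex and increasing on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(2s)\le8\Psi(s)$. Let $J=\{i\ge1:j-M<i\le j\}$, and let $w_i>0$ satisfy $\sum_{i\in J}w_i\le1$. Then, for every $t$,*

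$$
\sum_{Q\in\mathcal Q_j(t)}\Psi(s_Q)\lesssim\sum_{i\in J}w_i\,2^{(j-i)(d-1)}\sum_{z\in G_i}\Psi\big(2^{i-j}|h_i(z)|/w_i\big).
$$

*Proof.* Extend each $h_i$ to $\mathbb R^d$ by its expansion in hat functions, so that $u_j=b$ outside a compact set. On a cell $Q\in\mathcal Q_j(t)$, the function $u_j$ attains its minimum and maximum at vertices $x$ and $x+e$, where $e\in2^{-j}\{-1,0,1\}^d$. Each pair $(x,e)$ arises from at most $2^d$ cells. It therefore suffices to fix $e$ and sum over these points $x$.

Write $\Delta u(x)=u(x+e)-u(x)$. We have $u_j(x)<t<u_j(x+e)$ and $s_Q=\Delta u_j(x)$. Let $x^*$ be the first of $x+e,x+2e,\dots$ at which $\Delta u_j\le0$. Along these points, $u_j$ stays above $t$ from $x+e$ to $x^*$. Hence the lattice segments $\{x,x+e,\dots,x^*-e\}$ belonging to different points $x$ are disjoint.

Put $D_i(x)=|\Delta h_i(x)-\Delta h_i(x^*)|$. Then

$$
s_Q\le\Delta u_j(x)-\Delta u_j(x^*)\le\sum_{i\le j}D_i(x).
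$$

Since $|\Delta h_i|\le2d\,2^{i-j}|h_i|_i$, the terms with $i\le j-M$ sum to at most $4d\,\tau_j<s_Q/2$. Convexity and the doubling property now give

$$
\Psi(s_Q)\lesssim\sum_{i\in J}w_i\,\Psi(D_i(x)/w_i). \tag{14}
$$

Fix $i\in J$, let $m=j-i$, and put $D_{i,z}(x)=|\Delta\varphi_{i,z}(x)-\Delta\varphi_{i,z}(x^*)|$. Each of these numbers is $\lesssim2^{-m}$. For a given $x$, at most $2^{d+2}$ of them are nonzero. Also $\Psi(\lambda s)\lesssim\lambda\Psi(s)$ for bounded $\lambda\ge0$. Hence

$$
\Psi(D_i(x)/w_i)\lesssim\sum_z2^mD_{i,z}(x)\,\Psi\big(2^{-m}|h_i(z)|/w_i\big). \tag{15}
$$

By the disjointness of the segments,

$$
\sum_xD_{i,z}(x)\le\sum_{x'\in2^{-j}\mathbb Z^d}|\Delta^2\varphi_{i,z}(x')|\lesssim2^{m(d-2)}. \tag{16}
$$

For the last inequality, note that there are $O(2^{md})$ nonzero terms in which $x'$ and $x'+2e$ lie in a common $i$-cell, and each is $O(4^{-m})$. There are $O(2^{m(d-1)})$ other nonzero terms, and each is $O(2^{-m})$. Combining (14)–(16) proves the lemma. $\square$

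**Step 3: summation for $d\ge4$.** Take $\Psi(s)=s^2\ge\min(1,s^3)$ and $w_i=2^{(j-i-M)/2}/4$. Use (13), Lemma 4 and the inequality $a_{j+1}\ge a_{i+M}$ for $i\in J$. The left side of (12) is then

$$
\lesssim\sum_i\frac{|h_i|_i^2}{a_{i+M}}\sum_{m=0}^{M-1}2^{m(d-3)}2^{(M-m)/2}\lesssim2^{M(d-3)}\sum_i\frac{|h_i|_i^2}{a_{i+M}} .
$$

Now (9) gives (12).

**Step 4: summation for $d=3$.** Take $\Psi(s)=s^3$ for $s\le1$ and $\Psi(s)=3s-2$ for $s>1$. This function satisfies the conditions of Lemma 4 and dominates $\min(1,s^3)$. Splitting the sum at $2^m=s$ shows that

$$
\sum_{m\ge0}4^m\Psi(2^{-m}s)\lesssim s^2 .
$$

Let $A_i=\sum_{l\ge1,\,|l-i|<M}a_l$ and $w_i=a_i/A_i$. These weights do not depend on $j$. They sum to at most one on each $J$, because $A_i\ge\sum_{l\in J}a_l$ for $i\in J$. The left side of (12) is therefore

$$
\lesssim\sum_i\frac{w_i}{a_{i+M}}\cdot\frac{|h_i|_i^2}{w_i^2}=\sum_i\frac{|h_i|_i^2}{a_i}\cdot\frac{A_i}{a_{i+M}} .
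$$

If $i\le2M$, then $A_i\lesssim1$ and $a_{i+M}\ge a_{3M}\gtrsim a_M$. If $i>2M$, then $A_i\le2Ma_{i-M}\lesssim Ma_{i+M}$, and $M\lesssim1/a_M$ by (9). In both cases $A_i/a_{i+M}\lesssim1/a_M$. This proves (12). $\square$

### Proof of Theorem 2

Suppose that the series converges, and put $a_j=1/L(2^j)$. This sequence satisfies the assumptions of Section 4. Let $P\in\mathcal P_{k_a}(B)$ with separating function $f$, so that $\chi(f(X))=Y$ almost surely.

Apply Proposition 2 with $M=\lceil\log_2B\rceil+r$, where $r\ge1$ is an integer. By (9) and $2^{\lceil\log_2B\rceil}\le B^2$, we obtain

$$
\|\tilde f-\chi\circ f\|_\infty\le\delta\lesssim2^{-r},\qquad\|\tilde h\|^2\lesssim\frac{2^{r(d-3)}}{a_r}\,B^{d-1}L(B).
$$

The function $\tilde f/(1+\delta)$ is bounded by one in absolute value, and its margins on the sample are at least $1-2\delta$. Hence the minima in (1) and (2) are at most $V=\|\tilde h\|^2/2+2Cn\delta$.

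If $n/(B^{d-1}L(B))\to\infty$, we can let $r\to\infty$ slowly enough that $V=o(n)$. Proposition 1 then shows that the error tends to zero.

Conversely, suppose that the series diverges. Let $k$ be admissible and apply Theorem 1 with $\epsilon=1/4$. Since $\sum_je_j<\infty$, we have $e_jL(2^j)\to0$ along a subsequence. With $B=c2^j$, we also have $L(B)\lesssim L(2^j)$. Along the subsequence we can therefore choose $n$ so that (3) holds and $n/(B^{d-1}L(B))\to\infty$. For each fixed $C$, the error of the BCM is then at least $1/4$ with probability tending to one. $\square$

### Proof of Theorem 3

We may solve (1) and (2) over functions on $\mathbb R^d$, since this gives the same solutions on $\mathcal X$. Constants in this proof depend only on $d$ and $\nu$. The comparison with a sum of bumps follows [6, 17].

**The distribution.** Let $q=\lceil s\rceil$ and $K=256q^2$, and set

$$
\ell=\Big\lfloor\min\Big\{\frac1{2\gamma},\Big(\frac{v_0n}K\Big)^{1/(d-1)}\Big\}\Big\rfloor,\qquad r=\frac1\ell,\qquad m=\ell^{d-1}.
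$$

If $c$ is small enough, then $\ell\ge2q$. Consider $m$ columns of points in $\mathcal X$,

$$
x_{z,a}=\big(rz,\ \tfrac12+(a-\tfrac12)r\big),\qquad z\in\{1,\dots,\ell\}^{d-1},\quad a=0,\dots,q .
$$

Give each $x_{z,0}$ the label $-1$ and probability $\delta/n$, where the constant $\delta\in(0,1]$ is chosen below. Give the other $qm$ points the label $+1$ and equal shares of the remaining probability. The margin is $r/2\ge\gamma$.

Call a column *thin* if one of its positive points is observed fewer than $1/v_0$ times. The expected count of a positive point is at least $n/(2qm)\ge K/(2qv_0)$. By Chebyshev's inequality, a column is thin with probability at most $8q^2/K=1/32$.

Let $N$ be the number of negative observations, so that $EN=\delta m$. By Markov's inequality, with probability at least $3/4$, there are at most $m/4$ thin columns and $N\le8\delta m$. The rest of the proof is deterministic on this event.

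**Two comparisons.** Fix $C$, $\sigma$ and one of the machines, and put $u=1-\hat f$. The function $f\equiv1$ is feasible and has objective $2CN$. The loss of $\hat f$ at a positive observation is at least $v_0|u|$. Hence

$$
\sum_{z\text{ not thin}}\ \sum_{a=1}^q|u(x_{z,a})|\le2N. \tag{17}
$$

Let $\rho=\min(\sigma,r)$. Let $\beta$ be a fixed smooth function with $\beta(0)=1$, supported in the ball of radius $1/2$. The function

$$
1-2\sum_{z:\ x_{z,0}\text{ observed}}\beta\Big(\frac{x-x_{z,0}}\rho\Big)
$$

equals the label at every observation, so it is feasible and has zero loss.

To bound its norm, replace $\sigma$ by $\rho$ in (5), which can only increase the norm. Rescale by $\rho$ and bound the $H^s$ norm by the $H^q$ norm. The squared $H^q$ norm is additive over the disjoint bumps. Optimality of $\hat f$ then gives

$$
\|\hat h\|_\sigma^2\lesssim N\rho^{-2\nu}. \tag{18}
$$

**Differences along columns.** For a $1$-separated set $\Lambda$, we have $\sum_{x\in\Lambda}G(x)^2\lesssim\|G\|_{H^s}^2$. Indeed, the Gram matrix of the Matérn kernel on $\Lambda$ has bounded row sums, by exponential decay. After rescaling, every $\rho$-separated set $\Lambda$ satisfies

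$$
\sum_{x\in\Lambda}G(x)^2\lesssim\rho^{2\nu}\int(\rho^{-2}+|\xi|^2)^s|\mathcal FG(\xi)|^2\,d\xi .
$$

Apply this to $\Lambda=\{x_{z,0}\}$ and $G=\Delta^q\hat h=-\Delta^qu$, where $\Delta$ is now the forward difference of step $r$ in the last coordinate. We have

$$
|e^{ir\xi_d}-1|^{2q}(\rho^{-2}+|\xi|^2)^s\lesssim(\sigma^{-2}+|\xi|^2)^s .
$$

This is immediate if $\rho=\sigma$. If $\rho=r$, it follows from $q\ge s$ by treating $r|\xi|\le1$ and $r|\xi|>1$ separately. With (18), we obtain

$$
\sum_z|\Delta^qu(x_{z,0})|^2\lesssim\rho^{2\nu}\|\hat h\|_\sigma^2\lesssim N. \tag{19}
$$

**Conclusion.** Suppose that $\hat f(x_{z,0})\le0$, so that $u(x_{z,0})\ge1$. Expanding the difference shows that

$$
|\Delta^qu(x_{z,0})|\ge\tfrac12\qquad\text{or}\qquad\sum_{a=1}^q|u(x_{z,a})|\ge2^{-q-1}.
$$

By (17) and (19), this occurs in at most $c_1N\le8c_1\delta m$ columns that are not thin, where $c_1$ depends only on $d$ and $\nu$.

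Choose $\delta=\min\{1,1/(32c_1)\}$. Then $\hat f(x_{z,0})>0$ in at least $m/2$ columns. Therefore

$$
\operatorname{Err}(\hat f)\ge\frac{\delta m}{2n}\gtrsim\min\Big\{v_0,\ \frac{\gamma^{-(d-1)}}n\Big\}.\qquad\square
$$
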